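# Triply Exponential Bounds for the Supremum of Simulation-Based Controllable and Observable Sub-Specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulation-based controllability and observability are the existence conditions for a class of bisimilarity supervisors. For specifications that violate them, Sun, Lin and Liu gave a polynomial algorithm for a supremal subautomaton, under a calculability assumption and with observability replaced by a stronger condition. This paper determines the cost of keeping the original condition. We study the least upper bound, among finite automata under simulation, of all simulation-based controllable and observable sub-specifications. Deciding whether it exists is EXPTIME-complete. When it exists, triply exponentially many states suffice. There are specifications with $O(n)$ states for which it exists and needs $2^{2^{2^n}}$ states, although the plant has one state and all events are controllable and observable. The same results hold for finite families of sub-specifications that dominate all others. In particular, the number of maximal prefix-closed controllable and observable sublanguages of a regular specification, when finite, is at most triply exponential, and this height is attained.

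## I. INTRODUCTION

Bisimulation [1] compares systems by their branching behavior, which makes it a natural control objective for nondeterministic discrete event systems (DESs). Zhou, Kumar and Jiang proved a small model theorem for bisimilarity supervisors [2]. Liu, Lin and Dziong developed a framework in which the existence conditions are simulation-based controllability and simulation-based observability [3].

If a specification fails these conditions, one looks for its most permissive part that satisfies them. Sun, Lin, Liu and Chen treated controllability by lattice theory [4]. Observability is not closed under union, so Sun, Lin and Liu replaced it by strong observability [5]. For calculable specifications they gave a polynomial algorithm, and they related its output to a supremal element for the simulation preorder. Sun, Lin and Chen later defined supremal sub-specifications as least upper bounds among automata, and computed them for deterministic specifications under a different controllability condition [6].

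For languages, Yin and Lafortune showed how to synthesize one maximal supervisor and how to test maximality [7], [8]. Masopust proved a tight exponential bound for infimal observable superlanguages [9]. The closest work in automata theory concerns explorability [10], which asks whether finitely many resolutions of nondeterminism cover every *string*. That problem is EXPTIME-complete, and doubly exponentially many resolutions may be needed. Here every *sub-specification* has to be covered.

We ask how far the result of [5] extends when strong observability is relaxed to observability. A greatest sub-specification may then be missing, but the sub-specifications may still have a least upper bound. We show that such a bound is always equivalent to an initial choice among finitely many sub-specifications. Its existence is EXPTIME-complete, and its worst-case size is triply exponential. The size lower bound is unconditional and uses a fixed alphabet and a one-state plant. The upper bounds allow arbitrary finite nondeterministic plants and specifications, marked states and partial observation. As in [5], nonblockingness is not required.

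Finiteness of a regular set of trees is decidable [11], but a direct tree-automaton encoding of maximality complements an automaton that is already exponential. We avoid this extra exponential by counting the classes of strings that maximal sub-specifications can tell apart. The finite-index test comes from [12], [13], and the encoding of computations follows [14], [15].

Section II introduces the problem and the basic lemmas. Section III proves the lower bounds under full observation. Section IV proves the upper bounds under partial observation. Section V gives deterministic examples, and Section VI concludes.

## II. PRELIMINARY

### A. Discrete Event System

The plant $G=(X,\Sigma,x_0,\alpha,X_m)$ and the specification $R=(Q,\Sigma,q_0,\delta,Q_m)$ are finite nondeterministic automata. The events are partitioned as $\Sigma=\Sigma_c\,\dot\cup\,\Sigma_{uc}=\Sigma_o\,\dot\cup\,\Sigma_{uo}$, and $P:\Sigma^*\to\Sigma_o^*$ is the projection. We write $\Gamma(y)$ for the active events of a state $y$, and $L(\cdot)$ for the language generated by a state or an automaton. Put $s^{-1}K=\{t:st\in K\}$ and $\exp_3(n)=2^{2^{2^n}}$.

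**Definition 1.** We write $A\prec B$ if some relation contains the pair of initial states and has two properties for each of its pairs $(y,z)$. Every transition of $y$ is matched by a transition of $z$ with the same event and a related target. If $y$ is marked, so is $z$. Mutual simulation is written $\equiv$.

Auxiliary automata may be infinite, but are always finitely branching. Let $A[k]$ be the unfolding of $A$ cut at depth $k$. By König's lemma, $A\prec B$ if and only if $A[k]\prec B$ for every $k$. The *tree* of a nonempty prefix-closed language is the deterministic automaton whose states are its strings.

**Definition 2** ([3], [5]). An automaton $H$ is a *solution*, that is, a simulation-based controllable and observable sub-specification, if $H\prec R$, $H\prec G$, and the following hold whenever $H$ reaches $h$ by $s$ and $s\sigma\in L(G)$.

1. (Controllable Condition) If $\sigma\in\Sigma_{uc}$, then $\sigma\in\Gamma(h)$.
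2. (Observable Condition) If $\sigma\in\Sigma_c$ and $s'\sigma\in L(H)$ for some $s'$ with $P(s')=P(s)$, then $\sigma\in\Gamma(h)$.

A solution need not be a subautomaton of $R$. Replacing $R$ by the product $R\times G$ leaves the solutions unchanged, so we assume $R\prec G$.

A *supervisor* is a map $V:\Sigma_o^*\to2^\Sigma$ with $\Sigma_{uc}\subseteq V(w)$ for all $w$. Supervisors are ordered pointwise, with join $\vee$. Let $L_V$ consist of the strings of $L(G)$ in which every prefix $t\sigma$ satisfies $\sigma\in V(P(t))$. For $K\subseteq L(G)$, the least supervisor with $K\subseteq L_V$ is
$$V_K(w)=\Sigma_{uc}\cup\{\sigma:\ t\sigma\text{ is a prefix of a string of }K,\ P(t)=w\}.$$

We say that $H$ *follows* $V$ if $\Gamma(h)=\{\sigma:s\sigma\in L_V\}$ whenever $H$ reaches $h$ by $s$. In that case $L(h)=s^{-1}L_V$. By Definition 2, an automaton $H\prec R$ is a solution exactly when it follows some supervisor, and $V_{L(H)}$ is then one such supervisor. Call $V$ *valid* if some solution follows it.

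The restriction $A|V$ has states $(w,y)$, with marking inherited from $y$. It starts at $w=\epsilon$ and the initial state of $A$. It has a transition $(w,y)\xrightarrow{\sigma}(wP(\sigma),y')$ whenever $y\xrightarrow{\sigma}y'$ and $\sigma\in V(w)$. If a solution $H$ follows $V'\ge V$, then $H|V$ is a solution following $V$.

### B. Prelattice of Automata

**Definition 3.** Let $\mathcal S$ be the class of finite solutions.

1. A *supremum* of $\mathcal S$ is a finite automaton that simulates every member of $\mathcal S$ and is simulated by every finite automaton with this property.
2. A *basis* is a finite subset of $\mathcal S$ such that every member of $\mathcal S$ is simulated by one of its elements.

A greatest element of $\mathcal S$ is a supremum, but a supremum need not be a solution.

The *sum* of finitely many automata is their disjoint union with a new initial state. This state copies the outgoing transitions of all their initial states, and is marked if one of them is. The sum is their least upper bound. Hence the sum of a basis is a supremum.

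Let $\sqsubseteq$ denote simulation with marking ignored. Obtain $H_V$ from $R|V$ by keeping a transition $z\xrightarrow{\sigma}z'$ exactly when $z''\sqsubseteq z'$ in $R|V$ for every $\sigma$-successor $z''$ of $z$.

**Lemma 1.** If a solution $H$ follows $V$, then $H_V$ is a solution following $V$, and $H\prec H_V$. If $V$ is computed by a Moore machine with $r$ states, then $H_V$ is bisimilar to an automaton with at most $r|Q|$ states.

*Proof.* Let $D_s$ be the tree of $s^{-1}L_V$. Since $L(R)\subseteq L(G)$, every state $z$ that $R|V$ reaches by $s$ satisfies $z\sqsubseteq D_s$. Call $(s,z)$ *full* if also $D_s\sqsubseteq z$.

If $(s,z)$ is full, then $\Gamma(z)=\{\sigma:s\sigma\in L_V\}$, and each of these events leads to at least one full pair. The transitions kept at $z$ are therefore exactly those leading to full pairs.

As $L(H)=L_V$, we have $H\prec R|V$. If this simulation relates states $h,z$ reached by $s$, then $D_s\sqsubseteq h\sqsubseteq z$, so $(s,z)$ is full. Thus the simulation uses only kept transitions. The initial pair is full, hence so is every pair reached in $H_V$, and $H_V$ follows $V$.

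Finally, the behavior of $H_V$ from $(w,q)$ depends only on $q$ and the map $v\mapsto V(wv)$. ∎

**Definition 4.** Let $e\in\Sigma\cup\{\epsilon\}$. An *$e$-branch* is a solution, finite or infinite, restarted at a state that it reaches by $e$. Let $\mathcal M_e$ be the set of $\equiv$-classes of $\prec$-maximal $e$-branches.

For valid $V$, the automaton $H_V$ has at most $|Q|$ $e$-branches, each with language $e^{-1}L_V$.

**Lemma 2.** Let $A\prec b$, where $b$ is an $e$-branch of a solution $H$ following $V'$. If $V_{eL(A)}\le V\le V'$, then $V$ is valid and some $e$-branch of $H_V$ simulates $A$.

*Proof.* The solution $H|V$ follows $V$. Since $eL(A)\subseteq L_V$, the simulation of $A$ survives the restriction. Now use $H|V\prec H_V$. ∎

Taking $A=b[k]$ and $V=V_{eL(A)}$, which is finite-state, gives
$$b[k]\text{ is simulated by an }e\text{-branch of a finite solution.}\tag{1}$$

**Lemma 3.** Call a set of finite trees, possibly nondeterministic and marked, *consistent* if each finite subset is simulated by a single $e$-branch. Every consistent set is simulated by a single $e$-branch. Moreover, every $e$-branch is simulated by a maximal one.

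*Proof.* Enumerate the set. By Lemma 1, choose a valid $V_i$ and an $e$-branch of $H_{V_i}$ that simulates the first $i$ trees. Regard the unfolding of $H_{V_i}$ as a set of runs of $R$.

Along a subsequence, the run leading to the branch is constant, each value $V_i(w)$ stabilizes, and the membership of each run stabilizes. The limit set of runs follows the limit supervisor and is simulated by $R$. It is therefore a solution, and its branch simulates all the trees.

For the second claim, start from the finite trees simulated by $b$. Go through all finite trees, adding each one that preserves consistency. Let $b^*$ simulate the resulting set, so that $b\prec b^*$. If an $e$-branch $b'$ simulates $b^*$, then every $b'[k]$ was added. Hence $b'\prec b^*$. ∎

**Proposition 1.** Every basis has at least $|\mathcal M_\epsilon|$ elements. Every supremum has at least $|\mathcal M_\sigma|$ states, for each $\sigma\in\Sigma$.

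*Proof.* Let $b$ be a maximal $\epsilon$-branch. By (1), one basis element simulates $b[k]$ for infinitely many $k$. It then simulates $b$, and is equivalent to $b$ by maximality.

Let $T$ be a supremum, and let $Y$ be the set of $\sigma$-successors of its initial state. The same argument shows that every $\sigma$-branch is simulated by some $y\in Y$.

Fix $k$. Viewed as sets of runs, the trees $H_V[k+1]$ with $V$ valid are finite in number. In each of them, continue every run of length $k+1$ by a copy of $R$ started at the last state of that run. The sum of these automata is finite and simulates all solutions, so it simulates $T$. Consequently $y[k]$ is simulated by a $\sigma$-branch for each $y\in Y$. By Lemma 3, so is $y$.

For a maximal $\sigma$-branch $b$ we obtain $b\prec y\prec b'$ with $b'$ a $\sigma$-branch. Thus $y\equiv b$, and different classes need different states. ∎

## III. FULL OBSERVATION

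In this section $G$ has one state, with a loop on every event. All events are controllable and observable, and all states are marked.

Say that a state of $R$ *admits* a nonempty prefix-closed language if it simulates the tree of that language. Every solution is now equivalent to the tree of its language. Solutions therefore correspond to the languages admitted by $q_0$, ordered by inclusion, and finite solutions correspond to the regular ones.

We build a specification that admits arbitrary labelled binary trees. A tree containing a faulty computation will be dominated by one of finitely many languages. A tree without a fault will be maximal.

Fix an alternating Turing machine $M$ that halts on every path and gives each nonhalting configuration two successors, numbered $0$ and $1$. For a given input, write its configurations as words of length $\ell$ over a fixed alphabet $\Delta$, with the control state stored in the scanned cell. Put
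$$\Lambda=\Delta\cup\{\#_0,\#_1,\#,\dashv\},\qquad \Sigma=\{a\}\cup(\Lambda\times\{0,1\}).$$
An event $(c,d)$ has *label* $c$ and *bit* $d$.

A word over $\Lambda\times\{0,1\}$ is *legal* if it is a prefix of an encoding of a complete computation path. The labels of such an encoding list the configurations, starting with the initial one, with the following separators:

- An existential configuration is followed by $\#_i$ and then by its successor $i$.
- A universal configuration is followed by $\#$ and then by the successor named by the bit paired with this $\#$.
- An accepting configuration is followed by $\dashv$, and a rejecting one by nothing.

All other bits are arbitrary. Fix $m$ larger than the length of every legal word.

**Lemma 4.** One can construct in polynomial time an automaton $B$ with $O(\ell)$ states, bounded out-degree, an initial state $p_0$ and a distinguished state $\top$, such that:

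1. no legal word reaches $\top$;
2. an illegal word reaches $\top$ if its proper prefixes are legal and contain no label $\dashv$;
3. transitions with label $\dashv$ lead only to $\top$.

*Proof.* This is the usual test for invalid computations [15]. The automaton guesses one of three checks and moves to $\top$ when the check fails.

The first check compares the first $\ell$ labels with the initial configuration. The second counts modulo $\ell+1$, remembers the control state in the current block, and verifies the position and kind of each separator. The third chooses a cell, stores it with its neighbors, and stores the successor number at the next separator. It then tests the label $\ell+1$ positions after the chosen cell.

Each check needs $O(\ell)$ states. A legal word passes every check, and a word as in item 2 fails one at its last event. Deleting the transitions that violate item 3 preserves items 1 and 2. ∎

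We also use two states $f_0,f_1$, in one of two versions.

- In the *finite version*, $f_d$ has one transition, on $(\dashv,d)$, to a state without transitions. The *tails* are the two languages $\{\epsilon,(\dashv,d)\}$.
- In the *infinite version*, $f_d$ moves on $(\dashv,d)$ to both $f_0$ and $f_1$. The *tails* are the prefix sets of the infinite words over $\{\dashv\}\times\{0,1\}$.

In both versions the tails are pairwise incomparable. A nonempty prefix-closed language is admitted by $f_0$ or $f_1$ exactly when it lies in a tail.

**Definition 5.** The specification $R$ consists of these states, together with $q_0$, $\top$, states $h_c$, and *checking states* $[p,c,d]$. Here $c\in\Lambda$, $d\in\{0,1\}$, and $p\ne\top$ is a state of $B$. The remaining transitions are as follows.

1. On $a$, the state $q_0$ moves to every $h_c$ and every $[p_0,c,d]$.
2. On $(c,0)$ and on $(c,1)$, the state $h_c$ moves to every $h_{c'}$ if $c\ne{\dashv}$, and to $f_0$ and $f_1$ otherwise.
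3. On $(c,1-d)$, the state $[p,c,d]$ moves to $\top$.
4. On its *selected event* $(c,d)$, the state $[p,c,d]$ copies the transitions of $p$ in $B$. A target $\top$ remains $\top$, and a target $p'\neq\top$ is replaced by all states $[p',c',d']$.
5. The state $\top$ has a loop on every event.

Thus $R$ has $O(\ell)$ states. Call a language *feasible* if some $a$-successor of $q_0$ admits it. The feasible languages are the languages of the $a$-branches.

A *labelling* is a binary tree with node labels in $\Lambda$. Nodes labelled $\dashv$ are leaves, and every other node has children $0$ and $1$. A *path word* lists the labels along a path from the root, each paired with the direction taken next; the last bit is arbitrary.

A *plan* consists of $\epsilon$ and the path words of one labelling, with a chosen tail appended to each path word whose last label is $\dashv$. A labelling and its plans are *legal* if all its path words are legal. Legal labellings encode accepting computation trees. They are finite in number, and one exists exactly when $M$ accepts.

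**Proposition 2.** Every legal plan is a maximal feasible language. There is a finite set $\mathcal E$ of regular feasible languages such that every feasible language lies in a legal plan or in a member of $\mathcal E$.

*Proof.* Every plan is admitted by some $h_c$. Conversely, a language admitted by $h_c$ lies in a plan: follow a simulation, and choose labels and tails arbitrarily where the language stops. Distinct plans are incomparable, because an inclusion forces equal labels node by node, and then equal tails.

Suppose $[p_0,c,d]$ admits a legal plan $K$. A checking state enables only events with its own label, so $c$ is the root label and the selected event lies in $K$. Repeating this argument, the selected events spell path words of $K$ along a run of $B$. These words are legal, so the run never reaches $\top$. However, the path ends with the label $\dashv$, for which $\top$ is the only possible target. This is a contradiction.

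Hence a feasible language containing $K$ is admitted by some $h_c$. It lies in a plan, and so equals $K$. This proves the first claim.

For a nonempty word $u=(c_1,d_1)\cdots(c_k,d_k)$, let $E(u)$ be the prefix closure of
$$u\Sigma^*\ \cup\ \bigcup_{i=1}^k (c_1,d_1)\cdots(c_{i-1},d_{i-1})(c_i,1-d_i)\Sigma^*.$$
Let $\mathcal E$ consist of the feasible languages of the form $E(u)$ or $E(u)\setminus u\Sigma^*$ with $|u|\le m$.

If $u$ satisfies the hypothesis of Lemma 4(2), then $|u|\le m$. A run of $B$ on $u$ to $\top$ shows that $E(u)$ is feasible, so $E(u)\in\mathcal E$. An illegal plan lies in $E(u)$ for a shortest illegal path word $u$, and this word satisfies that hypothesis. This settles the languages admitted by the states $h_c$.

Now let $[p_0,c,d]$ admit $K$, and follow a simulation along the selected events for at most $m$ steps. Let $u$ be the word of selected events encountered. There are three cases.

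- The last selected event is absent from $K$ at that point. Then $K\subseteq E(u)\setminus u\Sigma^*$, and the states visited show that this language is feasible.
- The last selected event leads to $\top$. Then $K\subseteq E(u)$, which is feasible for the same reason.
- All $m$ steps lead to checking states. Then $u$ is illegal and contains no label $\dashv$. For its shortest illegal prefix $u'$ we have $K\subseteq E(u')\in\mathcal E$. ∎

**Theorem 1.** Each of the following holds over a fixed alphabet, with a one-state plant, all events controllable and observable, and all states marked.

1. For every $n\geq1$, some specification with $O(n)$ states has a basis and a supremum, but every basis has at least $\exp_3(n)$ elements and every supremum has at least $\exp_3(n)$ states.
2. The existence of a basis and the existence of a supremum are both EXPTIME-hard.

*Proof.* The languages of solutions are $\{\epsilon\}$ and the languages $\{\epsilon\}\cup aK$ with $K$ feasible. By Proposition 2, both $|\mathcal M_\epsilon|$ and $|\mathcal M_a|$ are at least the number of legal plans.

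For item 1, let $M$ count to $2^n$ in space $n+O(1)$ and then accept. Treat its nonhalting configurations as universal, with two equal successors, and use the finite version of the tails. The legal plans are finitely many finite languages. Together with $\mathcal E$ they give a basis, and hence a supremum.

The legal labelling is a complete binary tree of depth at least $2^n$. At least $2^{2^n}$ path words end with the label $\dashv$, and each has an independent choice of two tails. There are thus at least $\exp_3(n)$ legal plans, and Proposition 1 applies.

For item 2, let $M$ decide an EXPTIME-complete language in alternating polynomial space [14], and use the infinite version. If $M$ rejects, there is no legal plan, so $\mathcal E$ gives a basis and a supremum. If $M$ accepts, there are infinitely many legal plans, and Proposition 1 excludes both. ∎

## IV. PARTIAL OBSERVATION

We return to arbitrary $G$, $R$, $\Sigma_c$ and $\Sigma_o$. Below, $\mathrm{poly}$ denotes a polynomial in $|Q|+|X|+|\Sigma|$. Fix $e\in\Sigma\cup\{\epsilon\}$.

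### A. Separation of Profiles

**Definition 6.** Cut a string $s$ into nonempty blocks by cutting after each observable event. Its *profile* $\pi(s)$ is the word over $\Omega=2^\Sigma$ that lists the set of events in each block. Let
$$\Pi=\{\pi(s):s\in L(G)\cap e\Sigma^*\}.$$
An $e$-branch $b$ *contains* $\pi$ if $\pi=\pi(et)$ for some $t\in L(b)$. For $\pi,\pi'\in\Omega^*$, write $\pi\approx\pi'$ if the same maximal $e$-branches contain them.

The supervisor $V_{\{s\}}$ depends only on $\pi=\pi(s)$, and we denote it by $V_\pi$. For $et\in L(G)$ with profile $\pi$,
$$t\in L(b)\iff b\text{ contains }\pi\iff V_\pi\le V_{eL(b)}.\tag{2}$$
The forward implications are immediate. To close the cycle, let $b$ come from a solution following $V$. Then $V_\pi\le V_{eL(b)}\le V$ gives $et\in L_V$, so $t\in L(b)$.

**Proposition 3.** The set $\mathcal M_e$ is finite if and only if $\approx$ has finite index. If the index is $r$, then $|\mathcal M_e|\le|Q|2^r$.

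*Proof.* If $\mathcal M_e$ is finite, the index is at most $2^{|\mathcal M_e|}$. Conversely, the profiles contained in a maximal branch $b$ form a union of classes, and they determine $L(b)$ by (2). By Lemma 2 and maximality, $b$ is equivalent to one of the at most $|Q|$ $e$-branches of $H_V$ with $V=V_{eL(b)}$. ∎

The next proposition removes the quantification over maximal branches from the definition of $\approx$. Call $V$ *finitely generated* if $V=V_K$ for a finite nonempty $K\subseteq L(G)\cap e\Sigma^*$.

**Proposition 4.** Some maximal $e$-branch contains $\pi$ but not $\pi'$ if and only if $\pi\in\Pi$ and there is a valid, finitely generated $V\ge V_\pi$ satisfying one of the following:

1. $\pi'\notin\Pi$;
2. $\pi'\in\Pi$, and $V'=V\vee V_{\pi'}$ is not valid;
3. $\pi'\in\Pi$, this $V'$ is valid, and some $e$-branch of $H_V$ is simulated by no $e$-branch of $H_{V'}$.

*Proof.* (Sufficiency) Choose an $e$-branch $b$ of $H_V$, taking the stated one in case 3. If $V=V_K$, then $K\subseteq eL(b)\subseteq L_V$, so $V_{eL(b)}=V$. Let $b'$ be a maximal branch that simulates $b$. By (2), it contains $\pi$.

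If $b'$ also contained $\pi'$, then $\pi'\in\Pi$ and $V'\le V_{eL(b')}$. By Lemma 2, $V'$ would be valid and an $e$-branch of $H_{V'}$ would simulate $b$. This contradicts each of the three cases.

(Necessity) Let the maximal branch $b$ contain $\pi$ but not $\pi'$. Put $V_k=V_{eL(b[k])}$. This supervisor is finitely generated, and $V_k\ge V_\pi$ for large $k$. By Lemma 2, it is valid and an $e$-branch of $H_{V_k}$ simulates $b[k]$.

Suppose all three cases fail for every large $k$. Then $\pi'=\pi(et')$ for some $et'\in L(G)$, and each $b[k]$ is simulated by an $e$-branch that generates $t'$. Apply Lemma 3 to the trees $b[k]$ and the unmarked path $t'$. We obtain a branch that simulates $b$ and generates $t'$. Maximality gives $t'\in L(b)$, a contradiction. ∎

Write $\pi\otimes\pi'$ for the two-track word in which the shorter track is padded at its end.

**Proposition 5.** A nondeterministic finite automaton (NFA) accepting $\{\pi\otimes\pi':\pi\not\approx\pi'\}$ can be constructed in time $2^{\mathrm{poly}}$.

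*Proof.* It suffices to recognize the condition of Proposition 4 and take the union with its copy with the tracks exchanged.

Let $G_e$ be an automaton with at most $|X|+1$ states that generates $\{\epsilon\}\cup(L(G)\cap e\Sigma^*)$. A subset construction on $G_e$ recognizes $\Pi$ and its complement. Its transitions are found by searching the pairs formed by a state and the set of events seen in the current block. In case 1 we put $V'=V$ and use the second track only to test $\pi'\notin\Pi$.

Outside a finite prefix-closed set $W\subseteq\Sigma_o^*$, both $V$ and $V'$ equal $\Sigma_{uc}$. We regard $W$ as a tree and attach two kinds of data to its nodes.

*Types.* The type of $w$ records:

- the relation $\sqsubseteq$ among the states $(w,q)$, in $R|V$ and in $R|V'$;
- the relation $\prec$ from the states $(w,q)$ of $H_V$ to the states $(w,q')$ of $H_{V'}$;
- for $U=V$ and for $U=V'$, the pairs $(q,x)$ such that the product of $H_U$ and $G$, started at $((w,q),x)$, never reaches a violation.

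A violation is a state $((w',q'),x')$ at which some event of $U(w')\cap\Gamma(x')$ is inactive at $(w',q')$.

Each component is a greatest fixed point. Its conditions refer to $w$ for unobservable events, and to children of $w$ for observable events. The children's types do not depend on $w$'s data. We may therefore hold them fixed and compute the components at $w$ from $V(w)$ and $V'(w)$, in the order listed and in polynomial time. All nodes outside $W$ share one type, which is computed directly from the restriction to $\Sigma_{uc}$.

By Lemma 1, $U$ is valid exactly when $H_U$ follows $U$, that is, when $(q_0,x_0)$ belongs to the last component at the root. The data at the root and its children thus decide validity and the comparison in case 3.

*Estimates.* The estimate of $w$ is the set of states that $G_e$ reaches by strings of $L_V$ with projection $w$. It is computed from the root downward. Given $V\ge V_\pi$ with $\pi\in\Pi$, the supervisor $V$ is finitely generated exactly when each controllable event in each $V(w)$ is active at a state of that estimate. Indeed, one witnessing string for each such event, together with a string of profile $\pi$, generates $V$. The converse is immediate.

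*The NFA.* An *annotation* consists of $V(w)$, $V'(w)$, a type and an estimate. There are $2^{\mathrm{poly}}$ annotations, and all requirements above involve only a node and its children. Call an annotation *realizable* if it labels the root of a finite subtree that meets these local requirements and has $V=V'$ throughout. The realizable annotations are computed by a least fixed point in time $2^{\mathrm{poly}}$.

Each profile determines a path in the observation tree. The NFA descends the two paths one level per input letter, storing at most two annotations and whether the paths still coincide. It guesses the children's annotations and checks the local requirements. Along the paths it checks $V\ge V_\pi$ and, in cases 2 and 3, $V'=V\vee V_{\pi'}$. Each subtree of $W$ off the paths must have a realizable root annotation. The tests for validity and for the chosen case are made at the root.

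An accepting run extends to a witness for Proposition 4, and every witness gives an accepting run. ∎

### B. Equivalences of Finite Index

**Lemma 5** ([13, Theorem 2.2], building on [12]). Given an NFA for a binary relation on words, read on two padded tracks, one can decide in nondeterministic logarithmic space whether there are distinct words $u_1,u_2,\ldots$ with $(u_i,u_j)$ in the relation for all $i<j$.

As observed in [13], applying this to the complement of an equivalence tests whether its index is infinite. We also need a bound on a finite index.

**Lemma 6.** Let $|\Omega|\ge2$. Let $\approx$ be an equivalence of finite index on $\Omega^*$ whose complement is accepted by an $N$-state NFA. Then some complete deterministic automaton with at most $2|\Omega|^N2^{N^2}$ states sends inequivalent words to different states.

*Proof.* Let $\rho(v)$ be the relation on the states of the NFA induced by reading $v\otimes\epsilon$. Choose $k$ such that every class has a member of length at most $k$, and suppose $\rho(v)=\rho(v')$.

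First let $|u|\ge k$, and choose $z\approx uv$ with $|z|\le k$. Since $(uv)\otimes z=(u\otimes z)(v\otimes\epsilon)$, replacing $v$ by $v'$ does not affect acceptance. Hence $uv'\approx z\approx uv$.

Now let $|u|=N$. If $uv\not\approx uv'$, an accepting run on $(u\otimes u)(v\otimes v')$ repeats a state while reading $u\otimes u$. Pumping gives $u'$ with $|u'|\ge k$ and $u'v\not\approx u'v'$, which contradicts the first case.

The required automaton stores the first $N$ letters and the value of $\rho$ on the remaining ones. ∎

**Proposition 6.** If $\mathcal M_e$ is finite, then $|\mathcal M_e|\le\exp_3(\mathrm{poly})$. Each class in $\mathcal M_e$ then contains an $e$-branch of a finite solution with at most $\exp_3(\mathrm{poly})$ states.

*Proof.* Propositions 3 and 5 and Lemma 6 give a deterministic automaton $D$ with $J\le2^{2^{\mathrm{poly}}}$ states. The index of $\approx$ is at most $J$, so $|\mathcal M_e|\le|Q|2^J$.

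Let $b$ be a maximal branch. With suitable final states, $D$ accepts exactly the profiles contained in $b$. The supervisor $V=V_{eL(b)}$ is the join of the corresponding $V_\pi$. Its value at $o_1\cdots o_j$ is determined by the set of states that $D$ reaches on words $\gamma_1\cdots\gamma_j$ with $\gamma_i\cap\Sigma_o=\{o_i\}$. Thus a Moore machine with $2^J$ states computes $V$.

By Lemmas 1 and 2 and maximality, $b$ is equivalent to an $e$-branch of a solution with at most $|Q|2^J$ states. ∎

### C. Existence and Size of the Supremum

*Algorithm 1:* The input is a plant $G$ and a specification $R$.

Step 1. Replace $R$ by $R\times G$.

Step 2. For each $e\in\Sigma\cup\{\epsilon\}$, construct the NFA of Proposition 5. Use Lemma 5 to test whether $\approx$ has finite index.

Step 3. Report that a basis exists if and only if the index is finite for $e=\epsilon$. Report that a supremum exists if and only if it is finite for every $e\in\Sigma$.

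**Theorem 2.** Algorithm 1 decides both existence problems in exponential time. Both problems are EXPTIME-complete.

*Proof.* Lemma 5 takes time polynomial in the size of the NFA, so the total time is $2^{\mathrm{poly}}$. By Proposition 3, Step 2 tests whether $\mathcal M_e$ is finite. Negative answers are therefore correct by Proposition 1.

If $\mathcal M_\epsilon$ is finite, the finite solutions of Proposition 6 form a basis, by Lemma 3.

Suppose every $\mathcal M_\sigma$ is finite. If there is no solution, the empty sum is a supremum. Otherwise $V_\emptyset$ is valid. Take the sum of a finite version of $H_{V_\emptyset}$ and the finite solutions supplied by Proposition 6 for all $\sigma$.

The initial state of this sum is marked if $q_0$ is. By Lemma 3, every $\sigma$-branch is simulated by one of its $\sigma$-successors. The sum therefore simulates every solution. Being a sum of members of $\mathcal S$, it is simulated by every upper bound of $\mathcal S$.

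Hardness is Theorem 1(2). ∎

**Theorem 3.** If a basis exists, there is one with at most $\exp_3(\mathrm{poly})$ states in total. If a supremum exists, it is equivalent to a sum of finite solutions with at most $\exp_3(\mathrm{poly})$ states. For a fixed plant and alphabet, with all states of $G$ and $R$ marked, both bounds improve to $\exp_3(O(|Q|))$.

*Proof.* The general bounds follow from Proposition 6 and the constructions in the proof of Theorem 2.

When all states are marked, branches are ordered by language inclusion, so case 3 of Proposition 4 never occurs. Also, a supervisor $U$ is valid exactly when $R$ simulates the tree of $L_U$.

In Proposition 5, the type of $w$ can then be replaced by one set $Z_U(w)\subseteq Q\times2^X$ for each of $U=V,V'$. These sets form the greatest family with the following property. If $(q,Y)\in Z_U(w)$, $\sigma\in U(w)$ and $\alpha(Y,\sigma)\ne\emptyset$, then
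$$(q',\alpha(Y,\sigma))\in Z_U(wP(\sigma))\quad\text{for some }q'\in\delta(q,\sigma).$$
Validity means $(q_0,\{x_0\})\in Z_U(\epsilon)$. For a fixed plant and alphabet, annotations now have $O(|Q|)$ bits. The NFA has $2^{O(|Q|)}$ states, and Proposition 6 holds with $J\le2^{2^{O(|Q|)}}$. ∎

**Remark 1.** For the plant of Theorem 1(1) and specifications with all states marked, the worst-case size of a smallest supremum is therefore $\exp_3(\Theta(|Q|))$. In the general case we have determined the height of the tower, but not the degree of the polynomial at its top.

## V. EXAMPLE

In both examples $G$ and $R$ are deterministic, with all states marked. The languages of solutions are then exactly the nonempty prefix-closed controllable and observable sublanguages of $L(R)$.

**A supremum without a basis.** A robot enters room 1 or room 2, by events $u_1$ and $u_2$. It has two tools, operated by $g_1$ and $g_2$, and $t$ is a clock tick. Only $g_1,g_2$ are controllable, and only $t$ is observable. The plant has the transitions
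$$x_0\xrightarrow{u_1}x_1,\quad x_1\xrightarrow{t}x_1,\quad x_1\xrightarrow{g_1}x_3,\quad x_3\xrightarrow{t}x_1,\quad x_3\xrightarrow{g_2}x_4,$$
$$x_0\xrightarrow{u_2}x_2,\quad x_2\xrightarrow{t}x_2,\quad x_2\xrightarrow{g_2}x_2.$$
The specification is $G$ without $x_4$.

A supervisor is valid exactly when no $V(t^i)$ contains both tools. Every infinite sequence of tool choices gives a different maximal solution, so there is no basis. However, always enabling $g_1$ gives the greatest $u_1$-branch, and always enabling $g_2$ gives the greatest $u_2$-branch. The sum of these two solutions is a supremum.

**Triply exponentially many maximal sublanguages.** Take the automaton $B$ for the counting machine of Theorem 1, and delete the events with label $\dashv$. Make its remaining events controllable and observable. Replace each transition $p\xrightarrow{\sigma}p'$ by $p\xrightarrow{u_j}r\xrightarrow{\sigma}p'$, where $r$ is new and $j$ numbers the transitions leaving $p$.

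Add a new initial state that moves to $p_0$ on $u$ and to a new state $y$ on $u'$. Give $y$ a loop on every observable event, and add
$$y\xrightarrow{g_1}y_1\xrightarrow{g_2}\top,\qquad y\xrightarrow{g_2}y_2\xrightarrow{g_1}\top.$$
All new events are unobservable, and among them only $g_1,g_2$ are controllable. This plant is deterministic, with $O(n)$ states over a fixed alphabet. Let $R$ be the plant without $\top$.

By Lemma 4, a supervisor is valid exactly when it permits only legal observations and never enables both $g_1$ and $g_2$ after a permitted observation. A maximal solution permits all legal words without $\dashv$ and chooses one of $g_1,g_2$ after each. There are finitely many such words, and at least $2^{2^n}$ of them.

The number of maximal prefix-closed controllable and observable sublanguages is therefore finite and at least $\exp_3(n)$. By Proposition 6, a finite number of them is never more than triply exponential.

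## VI. CONCLUSIONS

With simulation-based observability in place of strong observability, the existence of a supremum among finite automata is EXPTIME-complete, and so is the existence of a basis. Both objects have triply exponential size in the worst case. Hence no extension of the algorithm of [5] can output the supremum explicitly, whenever it exists, in doubly exponential time, even for a one-state plant under full observation.
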